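\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{Remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\GM}{\mathsf{G}}
\newcommand{\Ball}{\mathcal{B}}
\newcommand{\EBT}{\mathcal{E}_{\rm BT}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\begin{document}

\title{Averaging Without Decoding: Twisted Chains Can Beat the
Berger--Tung Bound for Positively Correlated Clients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study distributed mean estimation with $n$ correlated clients, and ask
whether the server should decode their quantized vectors before averaging. We
first prove that for every Gaussian source with nonnegative partial
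correlations, time-shared Gaussian test channels give the best trade-off between
sum rate and error in the single-letter Berger--Tung bound. For a long
stationary Gauss--Markov chain with correlation $\rho\ge0$, unit innovations and
$R$ bits per coordinate per client, that error is asymptotic to
$4^R/(n(4^R-\rho)^2)$. We then show that it can be beaten in high dimension. Our
clients quantize modulo one lattice in slowly rotating frames, so that what the
server cannot decode cancels in the sum. For $\rho$ close to $1$ and
$\frac12\log_23\le R\le1$, this lowers the error by a factor independent of $n$.
For $\rho=1-1/n$ and any fixed $R>0$, it saves $\frac12\log_2n-O(1)$ bits per
coordinate in total. A separation also holds at high rate for suitable chains of
worst-case distance constraints with side information. The gains per client are
small, and the exact optimum remains open.
\end{abstract}

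\section{Introduction}
In distributed training, a server repeatedly averages high-dimensional vectors
held by its clients, and sending these vectors is often the dominant cost
\cite{suresh}. The cost can be reduced when the vectors are close to each other
\cite{davies,corr,vardhan} or to side information at the server \cite{mayekar}.
Liang and Wu \cite{liang} use both effects. They arrange the clients in chains,
decode each client with the previous estimate as side information, and average
the results.

In information theory, the general form of this architecture is Berger--Tung
coding \cite{berger,tung}: quantize, bin, recover every quantized vector, and
then estimate. It is optimal for the mean of two positively correlated Gaussian
sources \cite{wtv}. Codes that recover only a function of the quantized vectors
can do better \cite{km}, but the standard Gaussian examples rely on a mismatch
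of signs, as in the \emph{difference} of two positively correlated sources
\cite{kp,wagner}. The average of similar vectors has no such mismatch. One would
therefore expect that chain decoding, with ideal quantizers and ideal
prediction, is the best way to average a chain.

In this paper, we show that this expectation is correct for schemes built from
scalar test channels, and false in general. Suppose that the server is uncertain
about the data along some pattern across the clients. The pattern is harmless if
it sums to zero. Leaving it unresolved saves bits if it varies slowly and stays
away from zero. On the real line these requirements conflict. In the plane, a
unit vector that makes one slow turn satisfies all of them. We call the
resulting protocol a \emph{twisted chain}.

Our contributions are the following.
1) For every Gaussian source with nonnegative partial correlations, with any
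number of clients and any dependence graph, we prove that Gaussian test channels
with time sharing attain the single-letter Berger--Tung sum rate
(Theorem~\ref{gauss}). We evaluate this bound for a long stationary chain
(Corollary~\ref{chain}).
2) We prove that twisted chains beat the bound in high dimension
(Theorem~\ref{main}). The gain persists as $n\to\infty$ for a fixed correlation
near $1$ and rates between $\frac12\log_23$ and $1$. When the correlation is
$1-1/n$, the total saving is unbounded at every fixed positive rate.
3) Under the distance constraints of \cite{liang}, for suitable long chains at
high rate, we beat every guarantee obtained by adding up the errors of
per-client estimates (Theorem~\ref{worst}).
To our knowledge, these are the first examples in which Berger--Tung coding is
suboptimal for the mean of a Gaussian source whose partial correlations are all
nonnegative.

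\section{Problem Setting}
Client $i\in[n]$ observes $x_i\in\mathbb{R}^d$, and the server has side
information $y_1,\ldots,y_n\in\mathbb{R}^d$. Using shared randomness $S$,
Client $i$ sends one message of at most $dR_i$ bits. We call $R_i$ its rate and
$\sum_iR_i$ the sum rate. The server outputs an estimate $\hat{\bar x}$ of
$\bar x=\frac1n\sum_ix_i$, with mean squared error (MSE)
$\E\|\hat{\bar x}-\bar x\|^2$. An MSE $\mathcal{E}$ is \emph{achievable} at
rates $(R_i)$ if, for every $\epsilon>0$, there are protocols of arbitrarily
large dimension $d$ with rates $R_i+\epsilon$ and MSE at most
$\mathcal{E}+\epsilon$. Entropies and $\log$ are in base $2$.

We use two models for the data. In the \emph{distance model} of \cite{liang},
specialized to a chain, the MSE is maximized over all inputs with
\begin{equation}\label{dist}
\|x_i-y_i\|\le\Delta\quad(i\le n),\qquad \|x_{i+1}-x_i\|\le1\quad(i<n).
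\end{equation}
In the \emph{Gaussian model}, $y_i=0$ and the $d$ coordinates of
$\sqrt d\,(x_1,\ldots,x_n)$ are independent copies of
$X\sim\mathcal N(0,Q^{-1})$, where $Q\succ0$. The source is \emph{attractive} if
$Q_{ij}\le0$ for $i\ne j$, that is, if all partial correlations are nonnegative.
Our main example is the stationary chain
\begin{equation}\label{ar}
X_{i+1}=\rho X_i+W_i,\qquad 0\le\rho<1,
\end{equation}
with independent innovations $W_i\sim\mathcal N(0,1)$. For $n\ge2$ its matrix
$Q$ is tridiagonal, with diagonal $(1,1+\rho^2,\ldots,1+\rho^2,1)$ and
off-diagonal entries $-\rho$. It satisfies $\det Q=1-\rho^2$ and
$Q\succeq(1-\rho)^2I$.

\section{Previous Work}\label{PW}
\subsubsection{Chains of modulo quantizers}
The quantizer of Mayekar \emph{et al.} \cite{mayekar} rotates a vector, rounds
each coordinate, and sends a random subset of the residues modulo an integer.
The server resolves the residues with its side information. In \cite{liang}, the
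clients of a chain use the same rotation, and each is resolved from the estimate
of its predecessor. Both works bound the MSE by
\begin{equation}\label{alpha}
\frac1{n^2}\sum_{i=1}^n\alpha_i
\end{equation}
plus a nonnegative bias term, where $\alpha_i$ is the worst-case MSE of the
estimate of $x_i$.

\subsubsection{The Berger--Tung bound}
A \emph{single-letter scheme} is a tuple $U=(S,U_1,\ldots,U_n)$ in which $S$ is
independent of $X$, and each $U_i$ is generated from $(X_i,S)$ with its own
private randomness. The alphabets are arbitrary standard Borel spaces. The
scheme has sum rate $I(X;U)$ and error matrix $D(U)=\E\Cov(X\mid U)$. Define
\begin{equation}
\EBT(R)=\inf\big\{n^{-2}\,\one^\top D(U)\one:\ I(X;U)\le nR\big\}.
\end{equation}
This is the least MSE in the Berger--Tung inner bound at average rate $R$. The
\emph{Gaussian test channels} are $U_i=\sqrt{b_i}X_i+\mathcal N(0,1)$. With
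$B=\operatorname{diag}(b_i)\succeq0$, they have sum rate
$\frac12\log(\det(Q+B)/\det Q)$ and error matrix $(Q+B)^{-1}$.

The same quantity limits practical protocols. Call a protocol
\emph{coordinatewise} if all clients apply a common rotation chosen by $S$, pass
each rotated coordinate separately through a scalar channel that may depend on
$S$, and convey just these outputs, losslessly. Modulo quantization and
subsampling are examples of such channels. In the Gaussian model, a
coordinatewise protocol of average rate $R$ has MSE at least $\EBT(R)$. Indeed,
the rotated coordinates and their outputs are independent across coordinates
given $S$, and appending a uniformly random coordinate index to $S$ gives a
single-letter scheme.

\subsubsection{Optimality and structured codes}
Gaussian test channels are optimal among all codes for two sources with
compatible signs \cite{wtv}, for the CEO problem \cite{oohama,ptr}, for
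estimating one node of a Gauss--Markov tree \cite{tvw}, and under the conditions
of \cite{wcw}. The mean of a chain is not a node of that chain, so the tree
result does not cover it.

Our protocol borrows several ideas. Decoding integer combinations modulo a
common lattice comes from \cite{km,kp,oe}, and resolving residues by linear
prediction appears in \cite{adc}. Phases are used to align interference in
\cite{cjw}. The word ``twisted'' comes from rings of coupled oscillators
\cite{wsg}.

\section{New Protocol and New Bounds}
\subsection{New Protocol}
Let $d$ be even and identify $\mathbb R^d$ with $\mathbb C^{d/2}$, so that
multiplication by $\omega=e^{\mathrm i\theta}$ is a rotation. We describe how a
\emph{block} of $k\ge2$ clients conveys $\sum_t\beta_tx_t$, for real weights
$\beta_t$ and an angle $\theta$ such that
\begin{equation}\label{zero}
\sum_{t=1}^k\beta_t\omega^t=0.
\end{equation}
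The other parameters are a slack $\eta>0$, numbers $0<\sigma_t^2\le v_t\le v_1$,
and complex prediction coefficients $c_{ts}$ with $\sum_{s<t}c_{ts}=1$ for
$t\ge2$. None depends on $d$. The server may also use vectors $h_2,\ldots,h_k$
computed from whatever it already knows.

\subsubsection{Encoder}
Let $\Ball(a)$ be the ball of radius $a$ about $0$. The shared randomness
provides a lattice $\Lambda$ of covolume
$\Omega=\vol\Ball((1+\eta)^2\sqrt{v_1})$, drawn from the invariant distribution
on such lattices. Let $\mathcal V$ be its open Voronoi cell, and put
$F(a)=\Ball(a)\cap\mathcal V$. Client $t$ has its own list of
$\lceil d\,\Omega/\vol\Ball(\sigma_t)\rceil$ independent uniform codewords in
$\mathbb R^d/\Lambda$. Each codeword has an independent uniform label of
$\lceil dR_t\rceil$ bits, where
\begin{equation}\label{rate}
R_t=\frac12\log\frac{v_t}{\sigma_t^2}+3\log(1+\eta).
\end{equation}
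The client sends the label of the first codeword that has a representative in
$\omega^{-t}x_t+F(\sigma_t)$.

\subsubsection{Decoder}
The server takes any representative $\tilde V_1$ of the codeword of Client $1$
that carries the received label. For $t=2,\ldots,k$, it looks for a codeword of
Client $t$ that carries the received label and has a representative $\tilde V_t$
in
\begin{equation}\label{search}
\sum_{s<t}c_{ts}\tilde V_s+h_t+F\big((1+\eta)\sqrt{v_t}\big).
\end{equation}
It outputs $\sum_t\beta_t\omega^t\tilde V_t$. If a search by a client or by the
server fails, or is ambiguous, an arbitrary choice is made.

\begin{lemma}\label{block}
Let the inputs $(x_t,h_t)$ be independent of the lattice and the codebooks.
Suppose that with probability $1-o(1)$ as $d\to\infty$,
\begin{equation}\label{cond}
\Big\|\omega^{-t}x_t-\sum_{s<t}c_{ts}\omega^{-s}x_s-h_t\Big\|^2
+\sigma_t^2+\sum_{s<t}|c_{ts}|^2\sigma_s^2\le(1+\eta)v_t\qquad(2\le t\le k).
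\end{equation}
Then there are independent vectors $N_t$, uniform on $\Ball(\sigma_t)$ and
independent of the inputs, such that with probability $1-o(1)$ we have
$\tilde V_t=\omega^{-t}x_t+N_t+\ell$ for all $t$, with one common
$\ell\in\Lambda$.
\end{lemma}
\begin{proof} See Appendix~\ref{pblock}. \end{proof}

The server never determines $\ell$. By \eqref{zero}, its output is nevertheless
\begin{equation}\label{out}
\sum_t\beta_tx_t+\sum_t\beta_t\omega^tN_t,
\end{equation}
and the second sum has mean zero and second moment at most
$\sum_t\beta_t^2\sigma_t^2$. We always project the final estimate onto a ball of
fixed radius about $\frac1n\sum_iy_i$ that contains $\bar x$ with probability
$1-o(1)$. Failures then add $o(1)$ to the MSE. Since $\eta$ is arbitrary, we
omit it from the rates below.

\subsubsection{Selection of parameters}
The next lemma, proved in Appendix~\ref{pparam}, tunes a block for the chain
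\eqref{ar}.

\begin{lemma}\label{param}
Let $x_{t+1}=\rho x_t+w_t$, with $0\le\rho<1$ and independent
$w_t\sim\mathcal N(0,I/d)$. Suppose that the server knows a vector $\zeta$, that
$(x_1,\zeta)$ is independent of $w_1,\ldots,w_{k-1}$, and that
$\|x_1-\zeta\|^2\le T$ with probability $1-o(1)$, where $T>0$. For $\lambda>1$
let
\begin{equation}\label{b}
b=\frac{(\lambda-1)(\lambda-\rho^2)}{\lambda}
=\frac{(\lambda-\rho)^2}{\lambda}-(1-\rho)^2,
\end{equation}
and let $b'\ge\lambda-1$. Set $\sigma_1^2=\sigma_k^2=1/b'$, and
$\sigma_t^2=1/b$ otherwise. Then, with $\delta=|\omega-\rho|$, there are
$v_t,c_{ts},h_t$ that satisfy the hypotheses of Lemma~\ref{block} and
\begin{equation}\label{prod}
\prod_{t=1}^k\frac{v_t}{\sigma_t^2}\le\lambda^{k+1}\,
\frac{(1+b'+1/T-\rho^2/\lambda)^2}{(\lambda-1)^2(\lambda-\rho^2/\lambda)}\,
\big(1+\delta\sqrt{T+k}\big)^2\,\big(1+Tk\delta^2\big).
\end{equation}
\end{lemma}

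\subsection{New Bounds on MSE}
To compare this protocol with $\EBT$, we must control all auxiliary variables,
including non-Gaussian ones. Fix an order of the clients. For
$p\in(0,\infty)^n$, let $H(p)$ be the positive definite matrix that agrees with
$Q$ off the diagonal and for which $\tilde X\sim\mathcal N(0,H(p)^{-1})$ has
$\Var(\tilde X_t\mid\tilde X_{<t})=p_t$. Since $1/p_t$ is the Schur complement
of the block $\{t+1,\ldots,n\}$ in the block $\{t,\ldots,n\}$, these conditions
determine $H_{nn},\ldots,H_{11}$ in turn. Thus $p$ and the diagonal of $H$ are
smooth functions of each other, and $\det H(p)=\prod_tp_t^{-1}$.

\begin{lemma}\label{compare}
Let the source be attractive. Every entry of $H(p)^{-1}$ is a polynomial in $p$
with nonnegative coefficients. If $U$ is a single-letter scheme with
$I(X;U)<\infty$, and $p_t=2^{2h(X_t\mid X_{<t},U)}/(2\pi e)$, then
\[
I(X;U)=\frac12\log\frac{\det H(p)}{\det Q}
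\qquad\text{and}\qquad
D(U)_{ij}\ge\big(H(p)^{-1}\big)_{ij}\quad\text{for all }i,j.
\]
\end{lemma}
\begin{proof} See Appendix~\ref{pcompare}. \end{proof}

In particular, dropping the off-diagonal entries and applying the AM--GM
inequality to the eigenvalues gives
\begin{equation}\label{amgm}
\one^\top D(U)\one\ge\tr H(p)^{-1}\ge n\,4^{-I(X;U)/n}(\det Q)^{-1/n}.
\end{equation}

\begin{theorem}\label{gauss}
Let the source be attractive, and let $A$ be a symmetric matrix with nonnegative
entries. Every single-letter scheme satisfies
\begin{equation}\label{lag}
I(X;U)+\tr\big(AD(U)\big)\ge\min_{B\succeq0\ \mathrm{diagonal}}
\Big\{\frac12\log\frac{\det(Q+B)}{\det Q}+\tr\big(A(Q+B)^{-1}\big)\Big\}.
\end{equation}
Consequently, for every such scheme and every $\epsilon>0$, some time sharing of
Gaussian test channels exceeds neither its sum rate nor any entry of its error
matrix by more than $\epsilon$.
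\end{theorem}

For the chain we obtain a closed form, whose proof is given in
Appendix~\ref{pchain}.

\begin{corollary}\label{chain}
Consider the chain \eqref{ar} with $n\ge2$. Let $R>0$, $\lambda=4^R$ and
$\nu=(\lambda-\rho)^3/(\lambda(\lambda+\rho))$. Every single-letter scheme
satisfies
\begin{equation}\label{tangent}
2\ln2\cdot\big(I(X;U)-nR\big)
+\nu\Big(\one^\top D(U)\one-\frac{n\lambda}{(\lambda-\rho)^2}\Big)
\ge\ln\frac1{1-\rho^2}-C_R,
\end{equation}
where $C_R$ depends only on $R$. For fixed $\rho$ and $R$,
\begin{equation}\label{closed}
\lim_{n\to\infty}n\,\EBT(R)=\frac{4^R}{(4^R-\rho)^2}.
\end{equation}
\end{corollary}

Our main result is that \eqref{closed} is not the fundamental limit.

\begin{theorem}\label{main}
Consider the Gaussian model with the chain \eqref{ar}.

(a) There is $\rho_0<1$ such that for every $\rho\in[\rho_0,1)$, every
$R\in[\frac12\log3,\,1]$ and all sufficiently large $n$, the MSE
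\begin{equation}\label{gain}
\frac1n\Big(\frac{4^R}{(4^R-\rho)^2}-\frac{1-\rho}{150}\Big)
\end{equation}
is achievable with rate $R$ at every client.

(b) Fix any $R>0$ and let $\rho=1-1/n$. The MSE $4^R/(n(4^R-1)^2)$ is achievable
with sum rate $nR+O(1)$, whereas every single-letter scheme with at most this
MSE has sum rate at least $nR+\frac12\log n-O(1)$. The implied constants depend
only on $R$.
\end{theorem}

The effect does not depend on a probabilistic model.

\begin{theorem}\label{worst}
Consider the distance model \eqref{dist} with $n\ge2$, $\Delta\ge1$ and rate
$R>\frac12$ at every client. The MSE
\begin{equation}\label{wup}
\frac{1+4\pi^2(\Delta+\Delta^2)/n^2}{n\,(4^R-2)}
\end{equation}
is achievable. On the other hand, as $d\to\infty$, the quantity
\begin{equation}\label{wlow}
\frac{\Delta^{2/n}}{n\,4^R}\Big(1-\frac1{4\Delta^2}\Big)-o(1)
\end{equation}
is a lower bound on the MSE of every coordinatewise protocol. It is also a lower
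bound on \eqref{alpha} for arbitrary encoders and arbitrary joint estimates of
$x_1,\ldots,x_n$.
\end{theorem}

\begin{Remark}
If $\Delta=\sqrt n$ and $4^R\ge n$, then \eqref{wup} is $(1+O(1/n))/(n4^R)$,
while \eqref{wlow} is at least $(1+(\ln n-1)/n)/(n4^R)$ for large $n$ and $d$.
In effect, the twisted chain does not pay the $\log\Delta$ bits for the first
link $y_1\to x_1$. A concrete case in which \eqref{wup} is below \eqref{wlow} is
$n=10^4$, $\Delta=28$, $R\ge9$.
\end{Remark}

\begin{Remark}
The accounting behind Theorem~\ref{main}(a) is simplest when $4^R=3$ and
$\rho\to1$. Ordinary chain decoding has $v_t=\frac94$ and $\sigma_t^2=\frac34$,
so three clients contribute $27$ to $\prod_tv_t/\sigma_t^2$. We silence one
client, interpolate it, and give its neighbors $\sigma_t^2=\frac12$. The left
neighbor contributes $4$. The right neighbor starts a new block, so the jump
across the silent client is never decoded, and it contributes only $\frac92$.
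The product falls to $18$, while the variance of the sum rises by $\frac12$.
Along the curve \eqref{closed}, the same saving costs
$\frac32\ln\frac32\approx0.608$.
\end{Remark}

\section{Proofs of the Theorems}
\subsection{Proof of Theorem~\ref{gauss}}
Lemma~\ref{compare} does not suffice by itself, because $H(p)-Q$ may have
negative diagonal entries. We overcome this by choosing the order of the
clients.

Let $\Phi$ be the expression in braces in \eqref{lag}, as a function on
$\{B:Q+B\succ0\}$. Its trace term is nonnegative by Lemma~\ref{compare}, so it
has a minimizer $B^*$ over $B\succeq0$. The numbers
$z_i=\partial\Phi/\partial b_i$ at $B^*$ satisfy $z_i\ge0$ and $z_ib_i^*=0$.

Put $z^{1}=z$ and $G^1=(Q+B^*)^{-1}$. At step $t$, choose among the remaining
clients one that minimizes $z_i^t/G^t_{ii}$. Number it $t$, and call the minimum
$m_t$. Then set
\[
z_i^{t+1}=z_i^t-m_t\frac{(G^t_{it})^2}{G^t_{tt}},\qquad
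G^{t+1}_{ij}=G^t_{ij}-\frac{G^t_{it}G^t_{jt}}{G^t_{tt}}.
\]
Here $G^t$ is the inverse of the block $\{t,\ldots,n\}$ of $Q+B^*$, padded with
zeros. Since $(G^t_{it})^2\le G^t_{ii}G^t_{tt}$, we have $z^{t+1}\ge0$, and so
all $m_t\ge0$. Also $z_i^{t+1}=0$ for $i\le t$. Hence
\begin{equation}\label{decomp}
z_i=\sum_tm_t(G^t_{it})^2/G^t_{tt}.
\end{equation}

Use this order to write $Q+B=H(p)$, and let $p^*$ correspond to $B^*$. Then
$p_t^*=G^t_{tt}$, and differentiating the matrix inverse gives
$\partial\ln p_t/\partial b_i=-(G^t_{it})^2/G^t_{tt}$ at $B^*$. By
\eqref{decomp}, the function $\Phi+\sum_tm_t\ln p_t$ is stationary at $p^*$. By
Lemma~\ref{compare}, in the variables $\ln p_t$ it is an affine function plus a
nonnegative combination of exponentials of linear functions. It is therefore
convex, and for all $p\in(0,\infty)^n$,
\begin{equation}\label{global}
\Phi(p)\ge\Phi(p^*)+\sum_tm_t\ln(p_t^*/p_t).
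\end{equation}

We may assume $I(X;U)<\infty$. Take $p$ from Lemma~\ref{compare}, so that the
left side of \eqref{lag} is at least $\Phi(p)$. If $m_t>0$, then
$z_i\ge z_i^t>0$ and thus $b_i^*=0$ for all $i\ge t$. In that case
$p_t^*=\Var(X_t\mid X_{<t})\ge p_t$, because conditioning reduces entropy. The
sum in \eqref{global} is thus nonnegative, which proves \eqref{lag}.

For the last claim, consider the closed convex hull of all pairs (rate, matrix)
that dominate a Gaussian pair entrywise. A pair outside it is strictly separated
from it by a linear functional with nonnegative coefficients. As rates are
nonnegative, a small increase makes the coefficient of the rate positive and
preserves the separation. By \eqref{lag}, no single-letter pair can be separated
in this way. \qed

\subsection{Proof of Theorem~\ref{main}}
\emph{Part (a).} Let $\kappa=1-\rho$ and $\lambda\in[3,5]$. We let $d\to\infty$
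first, then $n\to\infty$. Below, $o(1)$ refers to $\kappa\to0$ and is uniform in
$\lambda$. Put
\[
k=\lceil1/\kappa\rceil,\qquad J=\lceil\kappa^{-1/3}\rceil,\qquad T=16J^2,
\qquad P=J(k+1).
\]
A \emph{period} consists of $J$ consecutive blocks of $k$ clients, each followed
by one silent client. We cover the chain by consecutive complete periods, and
silence the fewer than $2P$ clients left at its ends.

Each block has its own lattice and codebooks, the weights
$\beta=(\frac32,1,\ldots,1,\frac32)$, and $b'=\frac32b$. Since
$b\ge(\lambda-1)^2/\lambda$ and $\lambda\ge3$, we have $b'\ge\lambda-1$ and
$\sigma_t\le1$. By symmetry, \eqref{zero} is equivalent to
$\sum_t\beta_t\cos((t-\frac{k+1}2)\theta)=0$. This sum is positive at
$\theta=0$ and equals $-\cos(\pi/k)<0$ at $\theta=2\pi/k$. We choose a root
between these angles, so that $\delta\le\kappa+\theta=O(\kappa)$.

\emph{Providing $\zeta$.} The first client of a period also sends the nearest
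point $\zeta$ in a $1$-net of $\Ball(2/\sqrt{1-\rho^2})$. This costs
$O(\log(1/\kappa))=o(J)$ bits per coordinate, and $\|x_1-\zeta\|\le1$ with
probability tending to one. After decoding a block, the server forms
\[
\zeta'=\rho^2\omega^k\big(\omega^{-1}\zeta+\tilde V_k-\tilde V_1\big)
=\rho^2\big(x_k+\omega^{k-1}(\zeta-x_1)+\omega^k(N_k-N_1)\big).
\]
The next block starts at $x_{k+2}=\rho^2x_k+\rho w_k+w_{k+1}$. Hence
$\|x_{k+2}-\zeta'\|\le\|x_1-\zeta\|+4$ with probability tending to one, and
$(x_{k+2},\zeta')$ is independent of the later innovations. The distance stays
below $4J$ throughout the period, so Lemma~\ref{param} applies to every block.

\emph{Rate.} The quantities $1/T$, $\delta\sqrt{T+k}$ and $Tk\delta^2$ are all
$o(1)$, and $1+b'-\rho^2/\lambda=(\lambda-1)(3\lambda-1)/(2\lambda)+o(1)$. So
the right side of \eqref{prod} is $\lambda^{k+1}e^{-s(\lambda)+o(1)}$, where
\[
s(\lambda)=\ln\frac{4\lambda(\lambda^2-1)}{(3\lambda-1)^2}.
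\]
Including the cost of $\zeta$, the average rate $R'$ over a period satisfies
\begin{equation}\label{avg}
4^{R'}\le\lambda\exp\Big(-\frac{s(\lambda)-o(1)}{k+1}\Big).
\end{equation}
To equalize the rates, split the coordinates into $P$ equal groups and use each
of the $P$ shifts of the periodic pattern on one group, after rescaling. Every
client then has rate at most $R'$.

\emph{Error.} The server estimates $\sum_ix_i$ by adding the outputs \eqref{out}
of all $m\le n/(k+1)$ blocks. The error has three parts.
\begin{itemize}
\item The quantization noise is independent of the data. Each block contributes
at most $\sum_t\beta_t^2\sigma_t^2=(k+1)/b$.
\item The ends of the chain contribute a term whose second moment is bounded
independently of $n$.
\item Each silent client $j$ between two blocks contributes the interpolation
error $\Gamma_j=X_j-\frac12(X_{j-1}+X_{j+1})$, written here per coordinate.
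\end{itemize}
We have $2\rho\Gamma_j=(QX)_j-\kappa^2X_j$. Since $\Cov(QX)=Q$, the variables
$(QX)_j$ at different silent clients are uncorrelated, with variance $1+\rho^2$.
Together with $Q\succeq\kappa^2I$, this gives
$\Var(\sum_j\Gamma_j)\le m(\sqrt{1+\rho^2}+\kappa)^2/(4\rho^2)
=m(\frac12+o(1))$. By \eqref{b}, the resulting MSE $\mathcal E_n$ satisfies
\begin{equation}\label{err}
\limsup_{n\to\infty}n\,\mathcal E_n\le\frac1b+\frac{1/2+o(1)}{k+1}
=\frac{\lambda}{(\lambda-\rho)^2}+\frac{1/2+o(1)}{k+1}.
\end{equation}

\emph{Comparison.} Let $\lambda_0=4^R\in[3,4]$ and
\[
\nu_0(\lambda)=\frac{(\lambda-1)^3}{\lambda(\lambda+1)}
=\lambda-4-\frac1\lambda+\frac8{\lambda+1}.
\]
On $[3,4]$, the function $\nu_0$ is convex and at most $27/20$. The function $s$
is concave there, since
$\lambda^{-2}+(\lambda-1)^{-2}\ge2(\lambda-\frac13)^{-2}$. Therefore
\[
s(\lambda_0)-\frac{\nu_0(\lambda_0)}2\ge
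\min\Big\{\ln\frac32-\frac13,\ \ln\frac{240}{121}-\frac{27}{40}\Big\}>0.0098.
\]
Choose $\lambda=\lambda_0\exp((s(\lambda_0)-10^{-4})/(k+1))$. For small
$\kappa$, we have $\lambda\in[3,5]$, and \eqref{avg} gives $R'<R$. Between
$\lambda_0$ and $\lambda$, the derivative of $\lambda/(\lambda-\rho)^2$ with
respect to $\ln\lambda$ is $-1/\nu_0(\lambda_0)+o(1)$. Thus \eqref{err} is at
most
\[
\frac{\lambda_0}{(\lambda_0-\rho)^2}-\frac1{k+1}
\Big(\frac{s(\lambda_0)-10^{-4}-\nu_0(\lambda_0)/2}{\nu_0(\lambda_0)}-o(1)\Big)
\le\frac{\lambda_0}{(\lambda_0-\rho)^2}-\frac{0.007-o(1)}{k+1}.
\]
Since $(k+1)\kappa\to1$ and $0.007>1/150$, we obtain \eqref{gain}.

\emph{Part (b).} Use a single block with $k=n$, $\beta_t=1$, $\theta=2\pi/n$,
$\lambda=4^R$, $b'=\lambda-1$, $\zeta=0$ and $T=2/(1-\rho^2)\le2n$. Then
$\delta=O(1/n)$, so the right side of \eqref{prod} is $O(\lambda^n)$ and the sum
rate is at most $nR+O(1)$. Every $\sigma_t^2$ is at most
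$\lambda/(\lambda-1)^2$, which gives the stated MSE. For a single-letter scheme
with at most this MSE,
$\one^\top D(U)\one\le n\lambda/(\lambda-1)^2=n\lambda/(\lambda-\rho)^2+O(1)$.
As $1-\rho^2\le2/n$, inequality \eqref{tangent} gives
$I(X;U)\ge nR+\frac12\log n-O(1)$. \qed

\subsection{Proof of Theorem~\ref{worst}}
All parties first apply a common Haar-distributed orthogonal matrix. Use one
block with $k=n$, $\beta_t=1$, $\theta=2\pi/n$, $\sigma_t=\sigma$,
$c_{t,t-1}=1$ and $h_t=\omega^{-t}(1-\omega)y_{t-1}$. With $a=x_t-x_{t-1}$ and
$z=x_{t-1}-y_{t-1}$, the first term of \eqref{cond} is
\[
\|a+(1-\omega)z\|^2=\|a\|^2+2(1-\cos\theta)\big(\langle a,z\rangle+\|z\|^2\big)
-2\sin\theta\,\langle a,\mathrm iz\rangle,
\]
where the inner product is that of $\mathbb R^d$. The random rotation gives
$\E\langle a,\mathrm iz\rangle^2\le\Delta^2/(d-1)$. Hence \eqref{cond} holds
with probability $1-o(1)$, uniformly over the inputs, for
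$v_t=1+\theta^2(\Delta+\Delta^2)+2\sigma^2$. Solving $v_t/\sigma^2=4^R$ shows
that the MSE $\sigma^2/n$ equals \eqref{wup}.

For the lower bounds, let $y_i=0$, and take the stationary Gaussian chain with
variance $\Delta^2$ and correlation $1-1/(2\Delta^2)$. It is attractive, its
increments have variance $1$, and its covariance $\Sigma$ has determinant
$\Delta^2(1-1/(4\Delta^2))^{n-1}$. After shrinking by any fixed factor below
$1$, it satisfies \eqref{dist} with probability $1-o(1)$. Project all estimates
onto $\Ball(\Delta)$. Their errors under this source then exceed their
worst-case errors by at most $o(1)$.

For a coordinatewise protocol, Section~\ref{PW} and \eqref{amgm} bound the MSE
below by $4^{-R}(\det\Sigma)^{1/n}/n$. For arbitrary encoders, the
maximum-entropy property of the Gaussian gives
$nR\ge\frac12\log\det\Sigma-\frac12\sum_i\log(\alpha_i+o(1))$, and the AM--GM
inequality gives the same bound on \eqref{alpha}. Letting the shrinking factor
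tend to $1$ yields \eqref{wlow}. \qed

\section{Conclusion}
We determined the single-letter Berger--Tung sum rate for the mean of every
attractive Gaussian source, and showed that it is not always optimal, even for a
stationary chain. The improvement comes from rotating the quantizers slowly
along the chain and leaving one lattice point per block undecoded. Our protocol
uses random codebooks and gains little per client, so it settles a question of
optimality and is not yet a practical method. We have not determined the optimal
MSE, nor whether \eqref{closed} is optimal for weak correlation or at very low
or very high rates.

\appendix
\subsection{Proof of Lemma~\ref{block}}\label{pblock}
Condition on inputs that satisfy \eqref{cond}. All estimates below are uniform
over such inputs. Siegel's theorem \cite{siegel} states that the expected number
of nonzero points of $\Lambda$ in a Borel set is its volume divided by $\Omega$.
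A vector $w$ lies outside $\mathcal V$ only if $w+\Ball(\|w\|)$ contains such a
point. Therefore
\begin{equation}\label{vor}
\Pr(w\notin\mathcal V)\le(1+\eta)^{-d}
\qquad\text{whenever }\|w\|\le(1+\eta)\sqrt{v_1}.
\end{equation}

\emph{Encoding.} By \eqref{vor} and Markov's inequality,
$\vol F(\sigma_t)\ge\frac12\vol\Ball(\sigma_t)$ with probability $1-o(1)$. In
that case Client $t$ finds a codeword with probability at least $1-e^{-d/2}$,
since $F(\sigma_t)$ maps injectively to the torus. Given $\Lambda$ and the index
of the chosen codeword, its offset from $\omega^{-t}x_t$ is uniform on
$F(\sigma_t)$. We may generate this offset by drawing $N_t$ uniformly from
$\Ball(\sigma_t)$, independently of $\Lambda$, the inputs and the other $N_s$,
and redrawing only if $N_t\notin\mathcal V$. By \eqref{vor}, with probability
$1-o(1)$ every chosen codeword is represented by $V_t=\omega^{-t}x_t+N_t$.

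\emph{The true codeword.} Let $r_t=V_t-\sum_{s<t}c_{ts}V_s-h_t$. The vectors
$N_s$ are independent, bounded and rotation invariant, so all cross terms
involving them in $\|r_t\|^2$ have second moment $O(1/d)$. Thus \eqref{cond}
gives $\|r_t\|\le(1+\eta)\sqrt{v_t}$ with probability $1-o(1)$. Since $r_t$ is
independent of $\Lambda$, \eqref{vor} then gives
$r_t\in F((1+\eta)\sqrt{v_t})$ with probability $1-o(1)$. If
$\tilde V_s=V_s+\ell$ for all $s<t$, then $\sum_sc_{ts}=1$ implies that
$V_t+\ell$ lies in the region \eqref{search}. It is the only representative of
its codeword there.

\emph{False codewords.} Condition on $\Lambda$, the earlier codebooks, and the
index and value of the codeword chosen by Client $t$. This fixes the search
region. Every other codeword of Client $t$ has density at most
$1/(\Omega-\vol F(\sigma_t))\le2/\Omega$ for large $d$, and an independent
label. The search region, which is the whole torus when $t=1$, has volume at
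most $\vol\Ball((1+\eta)^2\sqrt{v_t})$. By \eqref{rate}, the expected number of
false matches is at most
\[
4d\,2^{-dR_t}\big((1+\eta)^2\sqrt{v_t}/\sigma_t\big)^d=4d(1+\eta)^{-d}=o(1).
\]
The lemma follows by induction on $t$, with $\ell=\tilde V_1-V_1$.

\subsection{Proof of Lemma~\ref{param}}\label{pparam}
Let $Z_1\sim\mathcal N(0,T)$ and $Z_{t+1}=\rho Z_t+W_t$ be a scalar chain, with
covariance $\Sigma$. Let $G_t\sim\mathcal N(0,\sigma_t^2)$ be independent
noises, and put $Y_t=\omega^{-t}(Z_t+G_t)$. For $t\ge2$ define
\[
v_t=\min\Big\{\E\Big|Y_t-\sum_{s<t}c_{ts}Y_s\Big|^2:\
c_{ts}\in\mathbb C,\ \sum_{s<t}c_{ts}=1\Big\}\ge\sigma_t^2,
\]
and use the minimizing coefficients. Let
$h_t=(\omega^{-t}\rho^{t-1}-\sum_sc_{ts}\omega^{-s}\rho^{s-1})\zeta$. The vector
in \eqref{cond} then has the form $a_0(x_1-\zeta)+\sum_ja_jw_j$ with fixed
complex coefficients. With probability $1-o(1)$, its squared norm is at most
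$|a_0|^2T+\sum_j|a_j|^2+o(1)$. So the left side of \eqref{cond} is at most
$v_t+o(1)$.

\emph{Choice of $v_1$.} Write $\xi_t=\omega^{-t}Z_t$, so that
$\xi_{t+1}-\xi_t=\omega^{-t-1}(W_t+(\rho-\omega)Z_t)$. We call the second
summand the drift. Its $L^2$ norm is at most $\delta\sqrt{T+k}$. Consider the
predictors $\hat Y_1=Y_1$ and
$\hat Y_t=(1-1/\lambda)Y_t+\hat Y_{t-1}/\lambda$, whose coefficients sum to one.
With $\epsilon_t=\xi_t-\hat Y_t$,
\begin{align*}
\epsilon_{t+1}&=(\epsilon_t+\xi_{t+1}-\xi_t)/\l-(1-1/\lambda)\omega^{-t-1}G_{t+1},\\
Y_{t+1}-\hat Y_t&=\epsilon_t+\xi_{t+1}-\xi_t+\omega^{-t-1}G_{t+1}.
\end{align*}
First delete the drifts. Since $\sigma_1^2\le1/(\lambda-1)$ and all
$\sigma_t^2\le\lambda/(\lambda-1)^2$, induction gives
$\E|\epsilon_t|^2\le1/(\lambda-1)$, and hence
$\E|Y_{t+1}-\hat Y_t|^2\le\lambda^2/(\lambda-1)^2$. The drifts enter
$Y_{t+1}-\hat Y_t$ with coefficients $1,\lambda^{-1},\lambda^{-2},\ldots$. By
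the triangle inequality, $\sigma_1^2$ and all $v_t$ with $t\ge2$ are at most
\begin{equation}\label{v1}
v_1:=\frac{\lambda^2}{(\lambda-1)^2}\big(1+\delta\sqrt{T+k}\big)^2.
\end{equation}

\emph{The product.} By Gram--Schmidt, $\prod_{t\ge2}v_t$ is the Gram determinant
of the differences $Y_t-Y_1$. Let $B=\operatorname{diag}(\sigma_t^{-2})$,
$C=\Sigma+B^{-1}$ and $g=(\omega^t)_{t\le k}$. Adjoining $Y_1$ to the
differences gives Gram determinant $\det C$. The squared distance from $Y_1$ to
their span is $\min\{a^*Ca:\sum_ta_t\omega^t=1\}=1/(g^*C^{-1}g)$. Hence
$\prod_{t\ge2}v_t=\det C\cdot g^*C^{-1}g$. Now use $\det\Sigma=T$ and
$g^*C^{-1}g\le g^*\Sigma^{-1}g=1/T+(k-1)\delta^2$ to get
\begin{equation}\label{gram}
\prod_{t=1}^k\frac{v_t}{\sigma_t^2}\le
v_1\det(\Sigma^{-1}+B)\,(1+Tk\delta^2).
\end{equation}
The matrix $\Sigma^{-1}+B$ is tridiagonal with off-diagonal entries $-\rho$. Its
interior diagonal entries equal $\lambda+\lambda'$, where
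$\lambda'=\rho^2/\lambda$. Raising both end entries to $a=1+b'+1/T$ can only
increase the determinant. The three-term recursion for the leading minors, whose
characteristic roots are $\lambda$ and $\lambda'$, then gives
\begin{equation}\label{tri}
\det(\Sigma^{-1}+B)\le
\frac{(a-\lambda')^2\lambda^{k-1}-(a-\lambda)^2\lambda'^{\,k-1}}{\lambda-\lambda'}
\le\frac{(a-\lambda')^2}{\lambda-\lambda'}\lambda^{k-1}.
\end{equation}
Combining \eqref{v1}--\eqref{tri} proves \eqref{prod}.

\subsection{Proof of Lemma~\ref{compare}}\label{pcompare}
For an integrable random variable $K\ge0$, let $\GM(K)=\exp\E\ln K$, possibly
zero. Jensen's inequality gives
\begin{equation}\label{gm}
\E K\ge\GM(K),\qquad \GM(\E[K\mid\mathcal F])\ge\GM(K),\qquad
\GM(K+K')\ge\GM(K)+\GM(K').
\end{equation}
For the last of these, apply the first to $K/(K+K')$ and to $K'/(K+K')$.

We need the following inequality. It is essentially the one-dimensional case of
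Fathi's entropic form of the Santal\'o inequality \cite{fathi}, and we give a
direct proof.

\begin{lemma}\label{cov}
Let $\xi$ be a real random variable with a density and finite entropy. Let
$\phi,\psi$ be nondecreasing $C^1$ functions such that $\phi(\xi)$ and
$\psi(\xi)$ are square integrable, and $\phi'(\xi)$ and $\psi'(\xi)$ are
integrable. Then
\[
\Cov(\phi(\xi),\psi(\xi))\ge\frac{2^{2h(\xi)}}{2\pi e}\,
\GM(\phi'(\xi))\,\GM(\psi'(\xi)).
\]
\end{lemma}
\begin{proof}
Write $\xi=\tau(Z)$, with $Z$ standard normal and $\tau$ increasing. If $f$ and
$\varphi$ are the densities of $\xi$ and $Z$, then
$\tau'=\varphi/(f\circ\tau)$ almost everywhere. So
$\GM(\tau'(Z))^2=2^{2h(\xi)}/(2\pi e)$. The kernel
$\chi(z,z')=\Cov(1_{Z>z},1_{Z>z'})$ is nonnegative, and
$\int\chi(z,z')\,dz'=\Cov(1_{Z>z},Z)=\varphi(z)$. It is thus a probability
density with standard normal marginals. By Hoeffding's identity \cite{lehmann},
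\[
\Cov(\phi(\xi),\psi(\xi))=\iint\chi\,d(\phi\circ\tau)\,d(\psi\circ\tau)
\ge\iint\chi(z,z')\,(\phi\circ\tau)'(z)\,(\psi\circ\tau)'(z')\,dz\,dz'.
\]
Jensen's inequality for the logarithm under $\chi$ completes the proof.
\end{proof}

The formula for $I(X;U)$ is the chain rule for entropy. For the remaining claims
we integrate out the variables one at a time. This preserves nonnegative
couplings, a classical fact \cite{karlin}, and Lemma~\ref{cov} makes it
quantitative.

Put $w_{ij}=-Q_{ij}\ge0$ for $i\ne j$. Since $I(X;U)<\infty$, each channel has a
density with respect to the law of its output given $S$. Hence, given $U$, the
density of $X$ is proportional to
$\exp(\sum_{i<j}w_{ij}x_ix_j)\prod_if_i(x_i)$, for some functions $f_i\ge0$ that
depend on $U$. Fix vectors $\mu,\mu'\ge0$. Add two indices $-1$ and $0$, with
symmetric couplings $w_{-1,i}=\mu_i$, $w_{0,i}=\mu_i'$ and $w_{-1,0}=0$. Define
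\[
\Psi_n=\exp\Big(\sum_{-1\le i<j\le n}w_{ij}x_ix_j\Big),\qquad
\Psi_{t-1}(x_{<t})=\int\Psi_t(x_{\le t})f_t(x_t)\,dx_t .
\]
Almost surely, the law of $X_{>t}$ given $(X_{\le t},U)$ has all exponential
moments. Changing $x_{\le t}$ only tilts this law by a linear function.
Therefore each $\Psi_t$ is finite, positive and smooth everywhere.

For distinct $i,j\le t$, let $K^t_{ij}=\partial_i\partial_j\ln\Psi_t$. For
distinct $i,j<t$, differentiation gives
\begin{equation}\label{rec}
K^{t-1}_{ij}=\E_tK^t_{ij}
+\Cov_t\big(\partial_i\ln\Psi_t,\ \partial_j\ln\Psi_t\big),
\end{equation}
where the subscript $t$ refers to the density proportional to $\Psi_tf_t$ in
$x_t$. The function $\partial_i\ln\Psi_t$ has derivative $K^t_{it}$ in $x_t$,
and two nondecreasing functions of one variable have nonnegative covariance.
Starting from $K^n_{ij}=w_{ij}$, induction shows that $K^t_{ij}\ge0$ everywhere.

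Now evaluate at $x_{-1}=x_0=0$ and $x_s=X_s$ for $s\ge1$. Then $\E_t$ is
conditional expectation given $(X_{<t},U)$. Each $K^t_{ij}$ is $w_{ij}$ plus a
conditional covariance of linear forms in $X$, so it is integrable. Put
$\gamma^t_{ij}=\GM(K^t_{ij})$. Apply Lemma~\ref{cov} conditionally on
$(X_{<t},U)$, take logarithms and average. This shows that the covariance in
\eqref{rec} has geometric mean at least $p_t\gamma^t_{it}\gamma^t_{jt}$. By
\eqref{gm},
\begin{equation}\label{elim}
\gamma^{t-1}_{ij}\ge\gamma^t_{ij}+p_t\,\gamma^t_{it}\gamma^t_{jt},
\qquad\gamma^n_{ij}=w_{ij}.
\end{equation}
Finally $K^0_{-1,0}=\Cov(\mu^\top X,\mu'^\top X\mid U)$, so
$\mu^\top D(U)\mu'\ge\gamma^0_{-1,0}$.

Apply the same construction to $\mathcal N(0,H(p)^{-1})$, for arbitrary $p$. Now
each $K^t_{ij}$ is constant and $\Var_t(x_t)=p_t$, so \eqref{elim} holds with
equality and ends at $\mu^\top H(p)^{-1}\mu'$. This value is therefore a
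polynomial in $p$ with nonnegative coefficients. Since the right side of
\eqref{elim} is nondecreasing in its nonnegative arguments,
$\mu^\top D(U)\mu'\ge\mu^\top H(p)^{-1}\mu'$. Taking $\mu$ and $\mu'$ to be
standard basis vectors proves the lemma.

\subsection{Proof of Corollary~\ref{chain}}\label{pchain}
We may assume $I(X;U)<\infty$. Use Lemma~\ref{compare} with the natural order,
and write $H=H(p)$. For $\mu=\mu'=\one$, the recursion \eqref{elim} with
equality gives $\one^\top H^{-1}\one=\sum_tp_ta_t^2$, where $a_n=1$ and
$a_{t-1}=1+\rho p_ta_t$. In terms of $u_t=p_ta_t$,
\[
\ln\det H=\sum_{t\ge2}\ln(1+\rho u_t)-\sum_t\ln u_t,\qquad
\one^\top H^{-1}\one=\sum_tu_t+\rho\sum_{t<n}u_tu_{t+1}.
\]
Put $u=1/(\lambda-\rho)$ and $u_t=ue^{s_t}$. By convexity,
\[
\ln(1+\rho u_t)\ge\ln(\lambda u)+\rho s_t/\lambda,\qquad
u_tu_{t+1}\ge u^2(1+s_t+s_{t+1}).
\]
We also have $u+\rho u^2=\lambda/(\lambda-\rho)^2$ and
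$\nu(u+2\rho u^2)=1-\rho/\lambda$. Substituting,
\begin{align*}
\ln\det H+\nu\,\one^\top H^{-1}\one\ \ge\ &
n\ln\lambda+\frac{\nu n\lambda}{(\lambda-\rho)^2}-\ln(\lambda u)-\nu\rho u^2\\
&+\nu u\sum_t(e^{s_t}-1-s_t)-\frac\rho\lambda s_1-\nu\rho u^2(s_1+s_n).
\end{align*}
The terms with $1<t<n$ in the second line are nonnegative. The terms in $s_1$
and $s_n$ are bounded below uniformly in $\rho\in[0,1]$, because $\nu u$ is
bounded away from zero and the coefficients of $-s_1$ and $-s_n$ are nonnegative
and bounded. As $2\ln2\cdot I(X;U)=\ln\det H-\ln(1-\rho^2)$, this proves
\eqref{tangent}, and with it the lower bound in \eqref{closed}.

For the upper bound, take $1<\lambda<4^R$ and $B=bI$, with $b$ from \eqref{b}.
The computation in \eqref{tri} gives $\det(Q+B)=O(\lambda^n)$, so the sum rate
is below $nR$ for large $n$. Also
$\one^\top(Q+B)^{-1}\one\le n/(b+(1-\rho)^2)=n\lambda/(\lambda-\rho)^2$. Letting
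$\lambda\to4^R$ completes the proof.

\end{document}
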